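\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\halmos}{\hfill$\Box$}
\newenvironment{pro}{\noindent\textit{Proof:}}{\halmos\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\up}{\overline{F}}
\newcommand{\lo}{\underline{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Derivative-free minimization with pointwise convergent
  evaluations: when error bounds are necessary and what replaces them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An expensive objective function is often the limit of an inner solver
that converges at each point with an unknown error. We describe the
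knowledge about the solver by a convex set of sequences, invariant
under the addition of constants, that contains its outputs at every
point. For smooth objectives on a cube of dimension $n \geq 2$, with
no known Lipschitz constant, we prove that some derivative-free
method, deterministic or randomized, always drives the gradient to
zero if and only if the outputs of the solver determine convergent
upper bounds for their limit. This is the information that the
restoration condition of Inexact Restoration supplies. For $n=1$ no
bound is needed. For $n \geq 2$, convergence of the whole sequence to
a stationary point can be guaranteed if and only if there are both
upper and lower bounds. For global minimization on a separable metric
space, a known Lipschitz constant can replace the upper bounds if and
only if the space is totally bounded. Finally, given a Lipschitz
constant $L$ of the gradient and a bound $\Delta$ on the initial gap,
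a randomized method finds $\eps$-stationary points, with any fixed
probability, using $O((n+\log W)W)$ inner iterations, where
$W=L\Delta T/\eps^2$. Here $T$ is the number of inner iterations after
which a fixed majority of each small ball is evaluated accurately. The
method does not know $T$, and a fraction below one half would not
suffice.\\

\noindent
\textbf{Key words:} Inexact Restoration, derivative-free optimization,
inexact evaluations, error bounds, metric spaces, complexity.\\

\noindent
\textbf{2020 Mathematics Subject Classification:} 65K05, 65Y20, 90C30,
90C56, 90C60.
\end{abstract}

\section{Introduction}

In many applications a function value is the limit of a computation,
such as a simulation run to equilibrium or an inner optimization, and
only truncations of this computation are affordable. Often all that
one knows is that the computation converges at each point. The effort
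that it needs may vary without bound from one point to another, and a
value that has stagnated for a long time may still move. This paper
asks what a minimization method can guarantee in that situation.

Most of the theory of inexact evaluations assumes that the error can
be made smaller than a requested tolerance \cite{bgmt,carter,gst}, or
that it has a known order, uniformly on compact sets \cite{pw}. The
total cost under a known relation between effort and accuracy is
studied in \cite{mg,pj,suv,vdg}. The relation is unknown in
\cite{fgv,jt,hyperband}, but the guarantees there are expressed
through an error envelope common to all points.

Birgin, Kreji\'c, and Mart\'{\i}nez \cite{bkm}, continuing
\cite{bkm2020,km}, proposed an Inexact Restoration framework for
problems without error bounds. Their domain is a metric space, they
use no derivatives, and they measure accuracy by an abstract function
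$h$. They prove that $h$ tends to zero along the iterations and that,
in a complete space, the whole sequence converges if the required
decrease is proportional to the step length. Their hypothesis on the
relation between accuracy levels is the restoration condition:
increasing the accuracy raises the computed value by at most a known
multiple of $h$. Three questions arise. Can some other method do
without this condition? Can the limit be made exactly stationary? What
does minimization cost when the inner solver does not converge
uniformly?

We answer the first two questions for every convex description of the
solver, as defined in Section~\ref{problem}. If some method always
drives the gradient to zero on smooth problems in two or more
variables, with no Lipschitz constant at hand, then the outputs of the
solver can be turned into values that satisfy the restoration
condition. If, moreover, its iterates always converge, then the
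outputs also determine lower bounds, which the restoration condition
does not provide. For the third question, we show that a known
Lipschitz constant of the gradient removes the need for error bounds,
and that the cost is then governed by a local quantile of the effort
of the solver, which may be taken close to the median.

The closest earlier negative result is Bakushinskii's theorem that an
ill-posed problem cannot be regularized without knowing the noise
level \cite{baku}. Arguments that mislead an algorithm for longer and
longer finite times are classical in inductive inference \cite{gold}
and convergence acceleration \cite{dgb}; see also \cite{sci,laksh} for
computation in the limit. It is also well known that pointwise
convergence of functions does not imply convergence of their
minimizers \cite{dsw}. That fact concerns one strategy, namely
minimizing each approximation. Our necessity results concern all
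methods, including local and randomized ones. Their proofs must
therefore remove every stationary point near the true solution, in a
region that the method has not visited, using only errors that the
description of the solver allows.

Section~\ref{problem} states the problem and the contributions.
Section~\ref{mainalgo} gives two algorithms that use error bounds, and
Section~\ref{necessity} proves that these bounds are necessary.
Algorithms without error bounds, and their cost, are the subject of
Section~\ref{without}. The characterizations are assembled in
Section~\ref{condensed}, and Section~\ref{final} lists open
questions.\\

\noindent
\textbf{Notation.} $\N=\{1,2,\dots\}$, $B(x,r)$ is an open ball, and
$\|\cdot\|$ is the Euclidean norm or the induced norm of a derivative.

\section{Main problem and contributions} \label{problem}

Let $(\Omega,d)$ be a nonempty separable metric space. A
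\textit{problem} is a function $F:\Omega\times\N\to\R$, Borel in its
first argument, such that
\[
f(x)=\lim_{y\to\infty}F(x,y)
\]
exists and is finite for every $x$. We call $f$ the \textit{objective}
and $y$ the \textit{level}. One may think of $y$ as a number of inner
iterations. What is known about the solver is described by a set
$\Sigma$, and $F$ is a \textit{$\Sigma$-problem} if
$F(x,\cdot)\in\Sigma$ for all $x$. The following assumption holds
whenever $\Sigma$ is mentioned.

\begin{assump} \label{a1}
$\Sigma$ is a nonempty convex set of convergent real sequences, and
adding a constant to an element of $\Sigma$ gives an element of
$\Sigma$.
\end{assump}

At its $k$th step, a \textit{method} chooses $(q_k,y_k)\in\Omega
\times\N$, receives $F(q_k,y_k)$, and reports an iterate
$x_k\in\Omega$. These choices depend on the values received and on a
random seed. For each problem, they are required to be measurable
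functions of the seed. Arithmetic work is unrestricted. An algorithm
that makes several evaluations per iteration is regarded as a method
that repeats its last iterate in between.

\begin{defi}
An \emph{upper estimator} for $\Sigma$ is a sequence of functions
$u_y:\R^y\to(-\infty,+\infty]$ such that, for every $\sigma\in\Sigma$,
\[
u_y(\sigma_1,\dots,\sigma_y)\geq\lim\sigma \mbox{ for all } y
\quad\mbox{and}\quad
\lim_{y\to\infty}u_y(\sigma_1,\dots,\sigma_y)=\lim\sigma .
\]
A \emph{lower estimator} is defined symmetrically.
\end{defi}

Applying the estimators to $F(x,\cdot)$, and taking running minima and
maxima, we obtain values $\up(x,y)$ that decrease to $f(x)$ and values
$\lo(x,y)$ that increase to $f(x)$.

If $\Sigma$ is defined by $|\sigma_y-\lim\sigma|\leq h(y)$, with a
known $h(y)\to0$, both estimators exist. The nonincreasing convergent
sequences have only an upper estimator, and the nondecreasing ones
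have only a lower estimator. Neither exists if $\Sigma$ contains all
eventually constant sequences. This is the case when one knows only
that the solver terminates, or that it converges linearly with unknown
constants.

Consider now the restoration condition \cite[Assumption~3.1]{bkm},
imposed at every point, with $h(y)=\varrho^y$, $0<\varrho<1$, and
restored level $y+1$. It reads
\begin{equation} \label{resto}
\sigma_{y+1}\leq\sigma_y+\beta\varrho^y .
\end{equation}
The convergent sequences that satisfy (\ref{resto}) have the upper
estimator $\sigma_y+\beta\varrho^y/(1-\varrho)$ and no lower
estimator. Conversely, the values $\up(x,y)$ given by any upper
estimator satisfy (\ref{resto}) for every $\beta\geq0$, as soon as
they are finite. Thus the restoration condition and an upper estimator
carry the same kind of information.

For smooth problems we take $\Omega=Q:=[-2,2]^n$ and the classes
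\[
\Sm_n=\Big\{f\in C^\infty(\R^n): f(0)<\min_{\partial Q}f\Big\},\qquad
\Sm_n^1=\{f\in\Sm_n:\|\nabla^2f\|\leq1 \mbox{ on } Q\}.
\]
The minimizers over $Q$ of a function in $\Sm_n$ are interior, hence
stationary. The main result, Theorem~\ref{main}, is summarized by the
following table. Each line gives a necessary and sufficient condition
for the existence of a method with the stated guarantee on all
$\Sigma$-problems with the stated objectives.

\begin{center}
\begin{tabular}{lll}
\hline
Objectives & Guarantee & Condition\\
\hline
$1$-Lipschitz on $\Omega$, & $f(x_k)\to\inf f$ & upper estimator, or\\
bounded below & & $\Omega$ totally bounded\\[1mm]
$\Sm_n$ & $\nabla f(x_k)\to0$ & upper estimator, or $n=1$\\[1mm]
$\Sm_n$ or $\Sm_n^1$, $n\geq2$ & $x_k\to$ a stationary point & both estimators\\
\hline
\end{tabular}
\end{center}

The complexity result is Theorem~\ref{median}, and
Theorem~\ref{sharp} shows in which respects it cannot be improved.

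\section{Algorithms with error estimators} \label{mainalgo}

The two algorithms of this section are simple and are not meant to be
efficient. They provide the sufficiency of the estimators. Let
$z_1,z_2,\dots$ be dense in $\Omega$. The first algorithm uses the
sufficient decrease test of \cite{bkm} with exponent one, and its
analysis follows Ekeland's argument \cite{ekeland}.\\

\noindent
\textbf{Algorithm~\ref{mainalgo}.1.} Let $\alpha\geq0$ be given. Set
$x_0=z_1$. For $k=1,2,\dots$, do the following.
\begin{description}
\item[Step 1.] \textit{Restoration phase.} Compute $\up(z_i,k)$ for
  $i\leq k$.
\item[Step 2.] \textit{Optimization phase.} Let $x_k$ minimize
  $\up(z,k)+\alpha d(z,x_{k-1})$ over $z\in\{z_1,\dots,z_k\}$.
\end{description}

\begin{teo} \label{upper}
Suppose that $\Sigma$ has an upper estimator, and consider a
$\Sigma$-problem whose objective is continuous and bounded below. If
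$\alpha=0$, then $f(x_k)\to\inf f$. If $\alpha>0$ and $\Omega$ is
complete, then $\{x_k\}$ converges to a point $x_*$ such that
$f(x_*)\leq f(x)+\alpha d(x,x_*)$ for all $x\in\Omega$.
\end{teo}

\begin{pro}
Let $v_k=\up(x_k,k)\geq f(x_k)$. For $i\leq k$,
\begin{equation} \label{vk}
v_k\leq\up(z_i,k)+\alpha d(z_i,x_{k-1}),
\end{equation}
so $v_k$ is finite for large $k$. Since $x_{k-1}$ is a candidate at
Step~2, we have $v_k+\alpha d(x_k,x_{k-1})\leq\up(x_{k-1},k)\leq
v_{k-1}$ for $k\geq2$. Hence $v_k$ decreases to some $v\geq\inf f$. If
$\alpha=0$, (\ref{vk}) gives $v\leq f(z_i)$ for all $i$, so $v=\inf
f$. If $\alpha>0$, then $\sum_k d(x_k,x_{k-1})<\infty$, so $x_k\to
x_*$, and (\ref{vk}) gives $f(x_*)\leq v\leq f(z_i)+\alpha
d(z_i,x_*)$. The conclusion follows by density.
\end{pro}

With both estimators the tolerance $\alpha$ can be removed on compact
spaces. We combine Piyavskii's exclusion test \cite{piya} with the
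choice of a leftmost point, a standard device in selection theory (see
\cite{jr} for general results). Fix a continuous map $\pi$ from the
Cantor set in $[0,1]$ onto the compact space $\Omega$.\\

\noindent
\textbf{Algorithm~\ref{mainalgo}.2.} For $k=1,2,\dots$, do the
following.
\begin{description}
\item[Step 1.] Let $L_k$ be the least positive integer such that
  $\lo(z_i,k)-\up(z_j,k)\leq L_k d(z_i,z_j)$ for all $i,j\leq k$.
\item[Step 2.] Let $A_k$ be the set of $x\in\Omega$ such that
  $\lo(z_i,k)-\up(z_j,k)\leq L_k d(z_i,x)$ for all $i,j\leq k$. Set
  $x_k=\pi(\min\pi^{-1}(A_k))$.
\end{description}

\begin{teo} \label{both}
Suppose that $\Sigma$ has both estimators and that $\Omega$ is
compact. On every $\Sigma$-problem with a Lipschitz objective, the
iterates of Algorithm~\ref{mainalgo}.2 converge to a global minimizer.
\end{teo}

\begin{pro}
The set $A_k$ is closed and contains a point $z_j$ that minimizes
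$\up(z_j,k)$ over $j\leq k$. The integers $L_k$ are nondecreasing and
bounded, so they are eventually equal to some $L$. From then on the
sets $A_k$ decrease, and so $t_k=\min\pi^{-1}(A_k)$ is nondecreasing.
Let $t_*$ be its limit. Then $x_k\to x_*=\pi(t_*)$, and $x_*\in A_k$
for all large $k$. Therefore $f(z_i)-f(z_j)\leq Ld(z_i,x_*)$ for all
$i,j$. Letting $z_i$ approach $x_*$ gives $f(x_*)\leq\inf f$.
\end{pro}

\section{Necessity of the error estimators} \label{necessity}

In the next two lemmas, either $s=1$ and $\Sigma$ has no upper
estimator, or $s=-1$ and $\Sigma$ has no lower estimator. The first
lemma says that a change in the limit can be concealed for any finite
time.

\begin{lem} \label{mask}
There exist $\delta>0$ and $\sigma\in\Sigma$, with $\lim\sigma=0$,
such that the following holds. For all $Y\in\N$ and $t\in[0,\delta]$
there is $\sigma^{Y,t}\in\Sigma$, affine in $t$, that has the same
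first $Y$ terms as $\sigma$ and converges to $st$.
\end{lem}

\begin{pro}
Take $s=1$; the other case is symmetric. For $\sigma\in\Sigma$, let
$u_y$ be the supremum of the limits of the elements of $\Sigma$ that
begin with $\sigma_1,\dots,\sigma_y$. Then $u_y\geq
u_{y+1}\geq\lim\sigma$. Since this is not an upper estimator, there
are $\sigma$ and $\delta>0$ with $u_y>\lim\sigma+\delta$ for all $y$.
After adding a constant, $\lim\sigma=0$. Choose $\tau\in\Sigma$ with
the same first $Y$ terms as $\sigma$ and $\lim\tau>\delta$. By
convexity, $\sigma^{Y,t}=\sigma+(t/\lim\tau)(\tau-\sigma)$ has the
required properties.
\end{pro}

The second lemma builds a single problem on which a method is misled
infinitely often. At stage $m$, the method sees a false objective
$g_m$ and moves to a set $A_m$. The false values lie in a set $U_m$
that the method is unlikely to have visited during the earlier stages.
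The measure $\mu_m$ records those visits.

\begin{lem} \label{deceive}
Fix a method, and let $\delta$ be as in Lemma~\ref{mask}. Suppose that
a rule, given at each stage $m=1,2,\dots$ an arbitrary finite Borel
measure $\mu_m$ on $\Omega$ (with $\mu_1=0$), returns Borel sets
$U_m,A_m$ and continuous functions $f_m,g_m$ such that:
\begin{description}
\item[(a)] $\mu_m(U_m)\leq2^{-m}$, and $g_m=f_m$ outside $U_m$;
\item[(b)] $f_{m+1}=f_m$ outside $U_m$, and $0\leq
  s(f_{m+1}-g_m)\leq\delta$ on $\Omega$;
\item[(c)] $\Pr(x_k\in A_m)\to1$ as $k\to\infty$, on every
  $\Sigma$-problem with objective $g_m$;
\item[(d)] $f_m$ converges pointwise.
\end{description}
Then, for some choice of the measures, there are a $\Sigma$-problem
with objective $f=\lim f_m$ and indices $k_1<k_2<\cdots$ such that,
almost surely, $x_{k_m}\in A_m$ for all large $m$.
\end{lem}

\begin{pro}
We construct $\Sigma$-problems $F_m$ and $G_m$ with objectives $f_m$
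and $g_m$. Let $F_1(x,\cdot)=f_1(x)+\sigma$. Given $F_m$, set
\[
G_m(x,\cdot)=g_m(x)+\sigma \mbox{ for } x\in U_m,\qquad
G_m(x,\cdot)=F_m(x,\cdot) \mbox{ otherwise.}
\]
Run the method on $G_m$. By (c), there is $k_m>k_{m-1}$ (with $k_0=0$)
such that $\Pr(x_{k_m}\notin A_m)\leq2^{-m}$. Choose $Y_m$ with
$\Pr(\max_{k\leq k_m}y_k>Y_m)\leq2^{-m}$. Let $\mu_{m+1}$ be $\mu_m$
plus the sum of the laws of $q_1,\dots,q_{k_m}$ in this run. The rule
now returns the data of stage $m+1$. Set
\[
F_{m+1}(x,\cdot)=g_m(x)+\sigma^{Y_m,\,s(f_{m+1}(x)-g_m(x))}
\mbox{ for } x\in U_m,
\]
and $F_{m+1}(x,\cdot)=F_m(x,\cdot)$ otherwise. By (b), this is a
$\Sigma$-problem with objective $f_{m+1}$. It coincides with $G_m$ at
all levels $y\leq Y_m$.

If $x$ belongs to finitely many sets $U_m$, then $F_m(x,\cdot)$ is
independent of $m$ for large $m$, and we call this sequence
$F(x,\cdot)$. At the other points, put $F(x,\cdot)=f(x)+\sigma$. Then
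$F$ is a $\Sigma$-problem with objective $f$, and
\begin{equation} \label{agree}
F(x,y)=G_m(x,y)\quad\mbox{if } y\leq Y_m \mbox{ and }
x\notin\textstyle\bigcup_{i>m}U_i .
\end{equation}
In the run on $G_m$, the probability that one of $q_1,\dots,q_{k_m}$
lies in $\bigcup_{i>m}U_i$ is at most
$\sum_{i>m}\mu_i(U_i)\leq2^{-m}$. Use the same seed on $F$ and $G_m$.
By (\ref{agree}), with probability at least $1-3\cdot2^{-m}$ the two
runs coincide for $k_m$ steps and $x_{k_m}\in A_m$. The
Borel--Cantelli lemma completes the proof.
\end{pro}

\begin{teo} \label{negmetric}
Suppose that $\Sigma$ has no upper estimator and that $\Omega$ is not
totally bounded. Then no method achieves $f(x_k)\to\inf f$ in
probability on all $\Sigma$-problems whose objective is $1$-Lipschitz
and bounded.
\end{teo}

\begin{pro}
Suppose that there is such a method. Choose $0<\rho\leq\delta/2$ and
points $a_0,a_1,\dots$ at mutual distances at least $2\rho$. Let
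$\varphi_i=\max\{0,\rho-d(\cdot,a_i)\}$. If $x\in B(a_i,\rho)$ and
$x'\in B(a_j,\rho)$, with $i\neq j$, then
$\varphi_i(x)+\varphi_j(x')\leq d(x,x')$. Hence every sum
$\sum_i\pm\varphi_i$ is $1$-Lipschitz. Put $f=\sum_{i\geq1}\varphi_i$,
so that $\inf f=f(a_0)=0$.

At stage $m$, choose $i\geq1$ with $\mu_m(B(a_i,\rho))\leq2^{-m}$,
which is possible because the balls are disjoint. Set
$U_m=B(a_i,\rho)$, $A_m=B(a_i,\rho/2)$, $f_m=f$, and
$g_m=f-2\varphi_i$. We have $\min g_m=-\rho$, and $g_m\geq-\rho/2$
outside $A_m$, so Lemma~\ref{deceive} applies with $s=1$. On the
resulting problem, almost surely $f(x_{k_m})>\rho/2$ for all large
$m$. This is a contradiction.
\end{pro}

For stationarity it is not enough to add a false well, since the
method could ignore it. We need to move the only stationary point a
long distance by lowering the function in an arbitrarily thin set.

Fix $\kappa>0$. Call $f\in C^\infty(\R^n)$ \textit{standard with
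center} $b\in B(0,1/4)$ if
\begin{itemize}
\item $\nabla^2f-\kappa I$ is positive definite everywhere;
\item $f(x)\leq\kappa\|x\|^2$, with equality for $\|x\|\geq1/4$;
\item $f(x)-\kappa\|x-b\|^2$ is constant near $b$.
\end{itemize}
A tangent plane at a point of norm $1/4$ shows that $f\geq-\kappa$.
Let $V\subset B(0,1/4)$ be an open neighborhood of $b$, and let
$\chi:\R^n\to[0,1]$ be smooth, compactly supported in $V$, and equal
to $1$ near $b$. Define the \textit{shift of $f$ in $V$} by
\begin{equation} \label{shift}
f^v(x)=f(x)-2\kappa\chi(x)\big(\|v\|+v^T(x-b)\big).
\end{equation}
For small $v\in\R^n$, the function $f^v$ is standard with center
$b+v$. Moreover, $f^v\leq f$, and $f^v\to f$ uniformly with each
derivative as $v\to0$.

\begin{lem} \label{groove}
Let $f$ be standard with center $b$, let $\|\theta\|=1$, and let
$U\subset B(0,3/2)$ be an open set that contains the segment
$[b,b+\theta]$. Then there is $g\in\Sm_n$ whose only stationary point
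is $b+\theta$, and such that $g=f$ outside $U$ and $0\leq
f-g\leq4\kappa$. The difference $f(b)-g(b)$ is positive and can be
made arbitrarily small.
\end{lem}

\begin{pro}
Let $f^v$ be a standard shift of $f$ in $U\cap B(0,1/4)$, with
$v=\lambda\theta$ and $0<\lambda<1$ small. Let $\psi\geq0$ be smooth,
compactly supported in $U$, and equal to $1$ on the segment. Let
$\Phi$ be the flow of the vector field $-\psi(x)(x-b)$ at time
$\log(1/\lambda)$. This diffeomorphism fixes $b$ and every point
outside $U$, and it maps $b+\theta$ to $b+v$. Also $f\circ\Phi\leq f$,
because $\nabla f(x)^T(x-b)\geq0$.

Take $g=f^v\circ\Phi$. Its only stationary point is
$\Phi^{-1}(b+v)=b+\theta$. We have $g\leq f\circ\Phi\leq f$, with
equality outside $U$, and $f(b)-g(b)=2\kappa\lambda$. On $U$ we have
$f\leq9\kappa/4$ and $g\geq-\kappa$. Finally,
$g(0)\leq0<\min_{\partial Q}g$.
\end{pro}

\begin{teo} \label{negsmooth}
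Suppose that $n\geq2$ and that $\Sigma$ has no upper estimator. Then
no method achieves $\nabla f(x_k)\to0$ in probability on all
$\Sigma$-problems with objective in $\Sm_n$.
\end{teo}

\begin{pro}
Suppose that there is such a method, and let $\kappa=\delta/4$. We
define a rule for Lemma~\ref{deceive}, with $s=1$. Each $f_m$ will be
standard, with a center $b_m$ such that $\mu_m(\{b_m\})=0$. We begin
with $f_1=\kappa\|x\|^2$ and $b_1=0$.

The segments $[b_m,b_m+\theta]$, $\|\theta\|=1$, meet only at $b_m$.
There are uncountably many of them, because $n\geq2$. Hence one of
them, with direction $\theta_m$, is $\mu_m$-null. It has an open
neighborhood $U_m\subset B(0,3/2)$ with $\mu_m(U_m)\leq2^{-m}$. Let
$g_m$ be given by Lemma~\ref{groove} for $f_m$, $\theta_m$, and $U_m$,
and put $A_m=B(b_m+\theta_m,1/4)$. Then (a) holds. So does (c), since
$\|\nabla g_m\|$ is bounded away from zero on $Q\setminus A_m$.

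Given $\mu_{m+1}$, let $f_{m+1}=f_m^v$ be a shift in the set
\[
V=\{x\in B(0,1/4):g_m(x)<f_m(x)\}\subset U_m,
\]
which is an open neighborhood of $b_m$. On the support of the cutoff
in (\ref{shift}), $f_m-g_m$ has a positive minimum. Thus, for all
small $v$, the function $f_{m+1}$ is standard, $g_m\leq f_{m+1}\leq
f_m$, and the derivatives of $f_{m+1}-f_m$ of orders $0,\dots,m$ are
bounded by $2^{-m}$. Among these $v$, choose one for which $b_m+v$ is
not an atom of $\mu_{m+1}$. Then (b) and (d) hold.

The limit $f$ belongs to $\Sm_n$ and equals $\kappa\|x\|^2$ for
$\|x\|\geq1/4$. The points of $A_m$ have norm greater than $1/2$.
Therefore, on the problem given by Lemma~\ref{deceive}, almost surely
$\|\nabla f(x_{k_m})\|>\kappa$ for all large $m$. This is a
contradiction.
\end{pro}

The objective on which the method fails in this proof is strongly
convex. We turn to convergence of the whole sequence, for which a
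known bound on the Hessian is of no help.

\begin{teo} \label{negwhole}
Suppose that $n\geq2$ and that $\Sigma$ lacks at least one of the two
estimators. If a method achieves $\nabla f(x_k)\to0$ in probability on
all $\Sigma$-problems with objective in $\Sm_n^1$, then on one of
these problems its iterates almost surely fail to converge.
\end{teo}

\begin{pro}
Choose $s$ according to a missing estimator. Write
$x=(t,u)\in\R\times\R^{n-1}$. Let $\varphi$ be smooth, with
$\varphi=0$ on $(-\infty,1]$ and $\varphi'>0$ on $(1,\infty)$. Our
rule produces functions
\[
f_m(t,u)=\kappa\varphi(t^2)+P_m(u)
\]
with the following two properties. The stationary set of $P_m$ is a
closed ball $B_m$ with center $c_m$ and radius $r_m$. On
$B(c_m,2r_m)$, the function $P_m$ is a constant plus a positive
multiple of $\varphi(\|u-c_m\|^2/r_m^2)$. We set
\[
U_m=\{(t,u)\in Q:u\in B(c_m,2r_m)\},\quad b_m=((-1)^m,c_m),\quad
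A_m=B(b_m,1/2).
\]

Begin with $P_1(u)=\kappa\varphi(4\|u\|^2)$, $c_1=0$, and $r_1=1/2$,
where $\kappa>0$ is so small that $\|\nabla^2f_1\|\leq1/2$ on $Q$. Let
$\zeta=\min_{\partial Q}f_1>0=f_1(0)$. Call a function
\textit{$m$-small} if its derivatives of orders $0,\dots,m+1$ are
bounded on $Q$ by $2^{-m}\min\{1/4,\zeta/5,\delta/2\}$. Both $g_m-f_m$
and $f_{m+1}-f_m$ will be $m$-small, and the latter will be a function
of $u$ supported in $B(0,1)$. It follows that (d) holds, that
$|f_{m+1}-g_m|\leq\delta$ on $Q$, and that every $g_m$ and $\lim f_m$
belong to $\Sm_n^1$.

Let $\chi_m:\R^{n-1}\to[0,1]$ be smooth, supported in $B(c_m,2r_m)$,
and equal to $1$ on $V_m=B(c_m,3r_m/2)$. Put $M=16n+1$, so that
$M-\|x-b_m\|^2\geq1$ on $Q$, and define
\[
g_m(x)=f_m(x)+a_m\chi_m(u)\big(\|x-b_m\|^2-sM\big),\qquad a_m>0 .
\]
If $u\in V_m$, then $\nabla f_m(x)^T(x-b_m)\geq0$, and so $\nabla
g_m(x)^T(x-b_m)\geq2a_m\|x-b_m\|^2$. On the rest of $Q$, $\|\nabla
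f_m\|$ is bounded away from zero. Hence, for small $a_m$, the
difference $g_m-f_m$ is $m$-small and $b_m$ is the only stationary
point of $g_m$ in $Q$. This gives (c).

Given $\mu_{m+1}$, choose $c_{m+1}\in B(c_m,r_m/2)$ such that
$[-2,2]\times\{c_{m+1}\}$ is $\mu_{m+1}$-null. Then choose
$0<r_{m+1}<r_m/4$ with $\mu_{m+1}(U_{m+1})\leq2^{-m-1}$, as (a)
requires. Note that $B(c_{m+1},2r_{m+1})\subset B_m$. Define
\[
P_{m+1}=P_m+a_m'\chi_m w,\qquad
w(u)=\varphi(\|u-c_{m+1}\|^2/r_{m+1}^2),\qquad a_m'>0 .
\]
On $V_m$, both $P_m$ and $w$ have nonnegative derivatives in the
direction $u-c_{m+1}$, and that of $w$ is positive outside $B_{m+1}$.
On the part of the support of $\chi_m$ outside $V_m$, $\|\nabla P_m\|$
is bounded away from zero. So, for small $a_m'$, the function
$P_{m+1}$ has the two required properties, $f_{m+1}-f_m$ is $m$-small,
and $a_m'w\leq a_m$ on the support of $\chi_m$. Then
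\[
s(f_{m+1}-g_m)\geq\chi_m\,(a_m-a_m'w)\geq0\quad\mbox{on } Q,
\]
which gives (b).

On the problem given by Lemma~\ref{deceive}, almost surely the first
coordinate of $x_{k_m}$ exceeds $1/2$ for large even $m$ and is less
than $-1/2$ for large odd $m$.
\end{pro}

By the discussion of (\ref{resto}), no method that relies only on the
restoration condition can have convergent iterates with an exactly
stationary limit on all smooth problems in two or more variables. In
particular, the tolerance $\alpha>0$ in the second part of
Theorem~\ref{upper} cannot be removed.

The approximations $F(\cdot,y)$ constructed above may be
discontinuous. For general $\Sigma$ this is unavoidable in
Theorem~\ref{negsmooth}, since continuous nondecreasing approximations
converge uniformly on $Q$ by Dini's theorem. The next result shows
that both failures also occur with smooth approximations, even when
their derivatives are available.

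\begin{teo} \label{smoothapprox}
Consider a method that may also receive the derivatives of
$F(\cdot,y_k)$ at $q_k$. Suppose that $\nabla f(x_k)\to0$ in
probability whenever all $F(\cdot,y)$ belong to $\Sm_n$ and
$F(\cdot,y)=f$ for large $y$.
\begin{description}
\item[(i)] If $n\geq2$, there is a problem with objective $\|x\|^2$
  and all $F(\cdot,y)\in\Sm_n$ on which, almost surely,
  $\limsup_k\|x_k\|\geq1/2$. At every $x\neq0$, its evaluations are
  exact from some level on.
\item[(ii)] If $n=1$, there is a problem on which, almost surely, the
  iterates do not converge, although the objective and all
  $F(\cdot,y)$ are convex functions in $\Sm_1$ and $F(\cdot,y)$
  decreases uniformly to the objective on $Q$.
\end{description}
\end{teo}

\begin{pro}
Let $g_m\in\Sm_n$ have a unique stationary point $p_m$. We set
$F(\cdot,y)=g_m$ for $Y_{m-1}<y\leq Y_m$, where $Y_0=0$ and $Y_m$ is
chosen as follows. Run the method on the problem that equals $F$ up to
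level $Y_{m-1}$ and $g_m$ at all later levels. There are $k_m>k_{m-1}$
and $Y_m>Y_{m-1}$ such that, with probability at least $1-2^{-m}$, we
have $\|x_{k_m}-p_m\|<1/2$ and $y_1,\dots,y_{k_m}\leq Y_m$. The same
then holds on $F$. So, almost surely, $\|x_{k_m}-p_m\|<1/2$ for all
large $m$.

For (i), take pairwise disjoint open cones $C_m\subset\R^n\setminus
\{0\}$ and unit vectors $p_m\in C_m$. Apply Lemma~\ref{groove} to
$\|x\|^2$, with $\theta=p_m$ and $U=(C_m\cup B(0,1/m))\cap B(0,3/2)$,
to obtain $g_m$ with $|g_m(0)|\leq1/m$. Each $x\neq0$ lies in finitely
many of these sets $U$.

For (ii), take $\varphi$ as in the previous proof, convex and with
$\varphi(4)\geq1$. Use
$g_m(x)=\varphi(x^2)+10^{-m}\big(1+(x-(-1)^m)^2\big)$, for which
$p_m=(-1)^m$. The factor that multiplies $10^{-m}$ lies in $[1,10]$ on
$Q$, so $g_m$ decreases uniformly to $\varphi(x^2)$.
\end{pro}

\section{Algorithms without error estimators} \label{without}

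In this section nothing is known about the solver beyond pointwise
convergence. We first treat the two cases excluded from
Theorems~\ref{negmetric} and~\ref{negsmooth}.

\begin{teo} \label{totally}
If $\Omega$ is totally bounded, a deterministic method achieves
$f(x_k)\to\inf f$ on every problem with a $1$-Lipschitz objective.
\end{teo}

\begin{pro}
Let $D_1\subset D_2\subset\cdots$ be finite, with $D_j$ a $(1/j)$-net
of $\Omega$. At iteration $k$, evaluate $F(\cdot,k)$ on $D_k$. Find
the largest $j_k\leq k$ for which some $1$-Lipschitz function $g_k$
satisfies $|g_k-F(\cdot,k)|\leq1/j_k$ on $D_{j_k}$, and let $x_k$
minimize $g_k$ over $D_k$. If there is no such index, $x_k$ is
arbitrary. For fixed $j$ and large $k$, the objective itself passes
the test, so $j_k\to\infty$. For $i\leq j_k$,
\[
\sup_\Omega|g_k-f|\leq\frac2i+\frac1{j_k}+\max_{D_i}|F(\cdot,k)-f| .
\]
Thus $g_k\to f$ uniformly. Since $g_k(x_k)\leq\inf g_k+1/k$, the
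result follows.
\end{pro}

In one variable, classical bracketing is enough.

\begin{teo} \label{onedim}
If $n=1$, a deterministic method achieves $f'(x_k)\to0$ on every
problem with objective in $\Sm_1$.
\end{teo}

\begin{pro}
At iteration $k$, put $c_0=0$ and $h_j=2^{1-j}$. For $j=1,\dots,k$,
let $c_j$ minimize $F(\cdot,k)$ over $\{c_{j-1},c_{j-1}\pm h_j\}$, and
set $x_k=c_k$. For large $k$, the inequalities $F(c_j,k)\leq F(c_j\pm
h_j,k)$ hold for $j=0$ and hence, by induction, for all $j\leq k$.

Fix $j$. For large $k$, $|F(\cdot,k)-f|\leq h_j^2$ at the finitely
many multiples of $h_j$ in $Q$. Therefore $f(c_j)\leq f(c_j\pm
h_j)+2h_j^2$. By the mean value and intermediate value theorems,
$|f'|\leq2h_j$ somewhere in $[c_j-h_j,c_j+h_j]$. This interval
contains $x_k$. Since $j$ is arbitrary and $f'$ is uniformly
continuous on $Q$, we conclude that $f'(x_k)\to0$.
\end{pro}

We now study the cost of minimization in $\Omega=\R^n$, where an
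evaluation at level $y$ costs $y$.

\begin{assump} \label{a2}
The objective has an $L$-Lipschitz gradient, $f(x_0)-\inf
f\leq\Delta$, and a closed set $K\subset\R^n$ contains $\{x:f(x)\leq
f(x_0)\}$. The point $x_0$, the constants $L,\Delta>0$, and the set
$K$ are known. The choice $K=\R^n$ is allowed.
\end{assump}

Fix $\eta\in(0,1/2)$ and define
\[
\eps_0=\sqrt{2L\Delta},\qquad \eps_j=2^{-j}\eps_0,\qquad
r(\eps)=\frac{\eta\,\eps}{32\sqrt n\,L}.
\]

\begin{defi} \label{defT}
A triple $(x,r,y)$ is \emph{reliable} if the points $w\in B(x,r)$ with
$|F(w,y)-f(w)|\leq Lr^2/2$ occupy at least the fraction $1/2+\eta$ of
the volume of $B(x,r)$. For $0<\eps\leq\eps_0$, let $T(\eps)$ be the
least $T\in\N$ such that $(x,r,y)$ is reliable whenever $x\in K$,
$r(\eps/5)\leq r\leq r(\eps_0)$, and $y\geq T$. If there is none,
$T(\eps)=\infty$.
\end{defi}

On the remaining minority of each ball, the errors are arbitrary and
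cannot be recognized from the output of the solver. If $K$ is compact,
then $T(\eps)$ is finite for every problem. Indeed, pointwise
convergence implies convergence in measure on a bounded neighborhood
of $K$, and the radii in the definition are bounded away from zero. By
contrast, there may be no level that is accurate at all points of $K$.

We estimate gradients by a consensus fit, in the spirit of
least-median regression \cite{rous}. To compute $\hat g(x,\eps,y,m)$,
put $r=r(\eps)$ and draw $w_1,\dots,w_m$ independently and uniformly
from $B(x,r)$. Choose an affine function $\hat\ell$ that maximizes the
number of indices with $|F(w_i,y)-\hat\ell(w_i)|\leq Lr^2$, using a
fixed measurable rule to break ties. Return its gradient.

\begin{lem} \label{grad}
There is an absolute constant $C_0$ with the following property. If
$(x,r(\eps),y)$ is reliable, $0<\gamma<1$, and $m\geq
C_0\eta^{-2}(n+\log(1/\gamma))$, then $\|\hat g(x,\eps,y,m)-\nabla
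f(x)\|\leq\eps/4$ with probability at least $1-\gamma$.
\end{lem}

\begin{pro}
Let $\ell(w)=f(x)+\nabla f(x)^T(w-x)$. The set $E$ where
$|F(\cdot,y)-\ell|\leq Lr^2$ has probability at least $1/2+\eta$. We
use the following uniform law of large numbers \cite{tala}: for a
family of sets of VC dimension $v$, a sample of size
$O(\eta^{-2}(v+\log(1/\gamma)))$ gives, with probability at least
$1-\gamma$, frequencies within $\eta/2$ of all the probabilities. The
family formed by $E$ and all slabs has VC dimension $O(n)$.

On this event, $\ell$ fits at least $(1/2+\eta/2)m$ sample points, and
hence so does $\hat\ell$. At least $\eta m$ points are fitted by both.
So the set $\{|\hat\ell-\ell|\leq2Lr^2\}$ has probability at least
$\eta/2$. If $e=\hat g-\nabla f(x)\neq0$, this set is a slab of width
$4Lr^2/\|e\|$. A one-dimensional marginal of the uniform law on
$B(x,r)$ has density at most $\sqrt n/r$. Therefore $\eta/2\leq4\sqrt
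n\,Lr/\|e\|$, that is, $\|e\|\leq\eps/4$.
\end{pro}

Within an iteration of the next algorithm, the level \textit{decreases}
as the tolerance is tightened, because smaller tolerances need more
steps. The last candidates may therefore be worthless. A backward pass
at increasing levels, modeled on Lepskii's selection principle
\cite{lepskii}, repairs the result without locating the point at which
the evaluations ceased to be reliable.\\

\noindent
\textbf{Algorithm~\ref{without}.1.} Let $\gamma\in(0,1)$ be given. For
$k=1,2,\dots$, put
\[
m_k=\big\lceil C_0\eta^{-2}\big(n+\log(5\cdot8^k/\gamma)\big)\big\rceil,
\qquad \hat g_j(x)=\hat g(x,\eps_j,4^{k-j},m_k),
\]
with a fresh sample at every call, and do the following.
\begin{description}
\item[Step 1.] Set $x\leftarrow x_0$, $j\leftarrow0$, $S\leftarrow0$,
  and $J\leftarrow-1$.
\item[Step 2.] \textit{Optimization phase.} Compute $g=\hat g_j(x)$.
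  \begin{description}
  \item[Step 2.1.] If $\|g\|\leq\eps_j$, set $p_j=x$ and $J\leftarrow
    j$. Then, if $j=k$, go to Step~3; otherwise set $j\leftarrow j+1$
    and repeat Step~2.
  \item[Step 2.2.] If $\|g\|>\eps_j$, $S+4^{-j}\leq2$, and $x-g/L\in
    K$, set $x\leftarrow x-g/L$ and $S\leftarrow S+4^{-j}$, and repeat
    Step~2. In the remaining case, go to Step~3.
  \end{description}
\item[Step 3.] \textit{Restoration phase.} If $J=-1$, set $x_k=x_0$.
  Otherwise set $z\leftarrow p_J$. For $j=J-1,\dots,0$, replace $z$
  with $p_j$ if $\|\hat g_j(z)\|>2\eps_j$. Set $x_k=z$.
\end{description}

\begin{teo} \label{median}
Suppose that Assumption~\ref{a2} holds. There is an absolute constant
$C$ such that, with probability at least $1-\gamma$, the following is
true for all $\eps\in(0,\eps_0]$ with $T(\eps)<\infty$. Once the total
cost of Algorithm~\ref{without}.1 exceeds
\begin{equation} \label{cost}
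C\eta^{-2}\Big(n+\log\frac{4W}{\gamma}\Big)W,\qquad\mbox{where }
W=\frac{L\Delta}{\eps^2}\,T(\eps),
\end{equation}
the current iterate and all later ones satisfy $\|\nabla
f(x_k)\|\leq\eps$. Moreover, if $K$ is compact, then $\nabla
f(x_k)\to0$ almost surely.
\end{teo}

\begin{pro}
Give weight $4^{-j}$ to a call of $\hat g_j$. In iteration $k$, the
calls followed by a gradient step have total weight at most $2$. For
each $j$ there is at most one other call at Step~2, and at most one at
Step~3. So the total weight is at most $2+8/3<5$. The iteration thus
makes at most $5\cdot4^k$ calls and costs at most $5m_k4^k$, whatever
values it receives.

Say that iteration $k$ is \textit{good} if every call $\hat g_j(x)$
with $(x,r(\eps_j),4^{k-j})$ reliable has error at most $\eps_j/4$. By
Lemma~\ref{grad}, applied conditionally on the past, iteration $k$
fails to be good with probability at most $\gamma2^{-k}$. Hence all
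iterations are good with probability at least $1-\gamma$, and almost
surely all but finitely many are good.

Let $j_*$ be the least index with $9\eps_{j_*}/4\leq\eps$. Then
$j_*\geq2$ and $\eps_{j_*}>\eps/5$. Let $k_*$ be the least integer
with $4^{k_*-j_*}\geq T(\eps)$. Since $4^{j_*}\leq50L\Delta/\eps^2$,
we have $4^{k_*}\leq200W$. The cost of the first $k_*$ iterations is
at most $7m_{k_*}4^{k_*}$, which is bounded by (\ref{cost}). It
remains to show that every good iteration $k\geq k_*$ gives $\|\nabla
f(x_k)\|\leq\eps$.

All calls are made at points of $K$. Thus, in such an iteration, every
call with $j\leq j_*$ has error at most $\eps_j/4$. If a call of this
kind at Step~2 returns $\|g\|>\eps_j$, then $\|g-\nabla
f(x)\|\leq\|g\|/4$, and
\[
f(x-g/L)\leq f(x)-\frac{\|g\|^2}{4L}<f(x)-\frac{\Delta}{2}\,4^{-j}.
\]
Adding these inequalities from the start of the iteration gives
$f(x-g/L)<f(x_0)-(S+4^{-j})\Delta/2$. Hence $x-g/L\in K$ and
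$S+4^{-j}<2$, and the step is accepted. Consequently $J\geq j_*$, and
$\|\nabla f(p_{j_*})\|\leq5\eps_{j_*}/4$.

Consider the point $z$ after index $j_*$ has been processed at Step~3,
or at the start of Step~3 if $J=j_*$. Either $z=p_{j_*}$, or $z$ has
passed the test with index $j_*$. In both cases, $\|\nabla
f(z)\|\leq9\eps_{j_*}/4\leq\eps$. For every $j<j_*$ we then have
$\|\hat g_j(z)\|\leq9\eps_j/8+\eps_j/4<2\eps_j$. So $z$ is never
replaced, and $x_k=z$.
\end{pro}

\noindent
\textbf{Remark~\ref{without}.1.} The knowledge of $L$ cannot be
dropped when $n\geq2$. The proof of Theorem~\ref{smoothapprox}(i) is
valid with $\Omega=\R^n$, because all the functions in it equal
$\|x\|^2$ outside $B(0,3/2)$. Each of them satisfies
Assumption~\ref{a2} with $x_0=0$, $\Delta=1$, $K=Q$, and some $L$.\\

For the lower bounds, say that a method \textit{meets the budget $B$}
on a family of problems if, on each of them, the last iterate reported
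with total cost at most $B$ has gradient norm at most $\eps$ with
probability at least $2/3$. Part (i) below relies on
\cite[Theorem~4]{opw}. That theorem says that, for fixed $n\geq6$,
$L=\Delta=1$, and small $\eps$, every randomized method that finds an
$\eps$-stationary point in $\R^n$ with probability at least $2/3$
needs $c_n\eps^{-2}/\log^{\zeta_n}(e/\eps)$ exact evaluations of the
function and its gradient, in worst-case expectation, where
$c_n,\zeta_n>0$ are constants.

\begin{teo} \label{sharp}
Consider problems that satisfy Assumption~\ref{a2} with $L=\Delta=1$
and $K=\R^n$.
\begin{description}
\item[(i)] For fixed $n\geq6$ and small $\eps$, a budget met on all
  problems with $T(\eps)\leq T$ is at least
  $c_nT\eps^{-2}/\log^{\zeta_n}(e/\eps)$.
\item[(ii)] For $\eps<1$, no deterministic method meets a finite
  budget on all problems with $T(\eps)=1$.
\item[(iii)] If $1/2+\eta$ is replaced in Definition~\ref{defT} by a
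  fraction $q<1/2$, then (ii) holds for randomized methods too.
\end{description}
\end{teo}

\begin{pro}
For (i), let $F(x,y)=0$ for $y<T$ and $F(x,y)=f(x)$ for $y\geq T$. The
budget $B$ allows at most $B/T$ informative evaluations, so the quoted
theorem applies.

For the other parts, let $x_0=0$ and $f_\pm(x)=\|x\mp e_1\|^2/2$,
where $e_1$ is the first coordinate vector. No point is
$\eps$-stationary for both functions. For (ii), run the method with
exact values of $f_-$ and budget $B$. Define a second problem that
returns these values at the finitely many pairs $(x,y)$ used in the
run, and $f_+(x)$ at all other pairs. Both problems have $T(\eps)=1$,
and the method fails on one of them.

For (iii), divide $\R^n$ into parallel slabs of equal width. For
$y\leq B$, let $F(\cdot,y)$ equal $f_+$ and $f_-$ on alternate slabs.
For $y>B$, use $f_+$ in one problem and $f_-$ in another. If the slabs
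are thin enough, each of the two types occupies at least the fraction
$q$ of every ball of radius at least $r(\eps/5)$. Then both problems
have $T(\eps)=1$. They cannot be distinguished within the budget, so
on one of them the probability of success is at most $1/2$.
\end{pro}

Thus, for fixed $n\geq6$, $\eta$, and $\gamma$, and $K=\R^n$, the
bound (\ref{cost}) is optimal up to logarithmic factors in $T$ and
$1/\eps$.

\section{Condensed theoretical results} \label{condensed}

\begin{teo} \label{main}
Suppose that $\Sigma$ satisfies Assumption~\ref{a1}.
\begin{description}
\item[(i)] Let $\Omega$ be a separable metric space. Some method
  achieves $f(x_k)\to\inf f$ in probability on all $\Sigma$-problems
  whose objective is $1$-Lipschitz and bounded below if and only if
  $\Omega$ is totally bounded or $\Sigma$ has an upper estimator.
\item[(ii)] Let $\Omega=Q$. Some method achieves $\nabla f(x_k)\to0$
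  in probability on all $\Sigma$-problems with objective in $\Sm_n$ if
  and only if $n=1$ or $\Sigma$ has an upper estimator.
\item[(iii)] Let $\Omega=Q$ and $n\geq2$. Some method has iterates
  that converge almost surely to a stationary point on all
  $\Sigma$-problems with objective in $\Sm_n$ if and only if $\Sigma$
  has both an upper and a lower estimator. The same is true with
  $\Sm_n^1$ in place of $\Sm_n$.
\end{description}
In each case, if a method exists, then a deterministic one exists.
\end{teo}

\begin{pro}
Part (i) follows from Theorems~\ref{upper}, \ref{negmetric},
and~\ref{totally}. Part (ii) follows from Theorems~\ref{upper},
\ref{negsmooth}, and~\ref{onedim}, because the limit points of a
minimizing sequence in $Q$ are stationary. Part (iii) follows from
Theorems~\ref{both} and~\ref{negwhole}.
\end{pro}

\section{Final remarks} \label{final}

The restoration condition of \cite{bkm} may look like a technical
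hypothesis of one algorithm. Theorem~\ref{main} shows that, under
Assumption~\ref{a1}, the one-sided information that it provides is
needed by every method that guarantees stationarity in two or more
variables with no known Lipschitz constant. For global minimization in
domains that are not totally bounded, such as balls of
infinite-dimensional separable Banach spaces, it is needed even when a
Lipschitz constant is known.

Several questions remain. A set $\Sigma$ describes the solver one
point at a time, so it cannot express knowledge that links different
points, such as uniform convergence at an unknown rate.
Theorem~\ref{smoothapprox}(ii) shows that uniform convergence does not
suffice for convergence of the whole sequence, but we have no general
characterization for knowledge of this kind, nor for nonconvex
$\Sigma$. We have not shown that the factor $n$ in (\ref{cost}) is
necessary. Finally, (\ref{cost}) counts only the work of the inner
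solver. A practical version of Algorithm~\ref{without}.1 in high
dimension would need a cheaper substitute for the exact consensus fit.

\end{document}
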